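# Size Estimates for Subgraphs That Preserve SimRank Scores

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SimRank scores of a few nodes may depend on an entire graph. We ask how small a subgraph can be if ordinary SimRank, run on that subgraph alone, must reproduce the scores among $k\ge2$ given nodes within $\varepsilon$.

Fix the decay factor $C$, put $L=\log_C\varepsilon$, and let $\varepsilon\to0$. We prove that every directed graph has such a subgraph of size at most $k\log k\cdot(1/\varepsilon)^{(1/4+o(1))L}$, and that the constant $1/4$ is optimal when $k\ge3L^{1/4}$. Even a single pair can require $(1/\varepsilon)^{(1/10-o(1))L}$ nodes.

The superpolynomial growth is caused by cycles: in acyclic graphs, polynomial size suffices. If the scores must be exact, or the subgraph must be induced, no bound independent of the graph exists.

## 1. INTRODUCTION

SimRank [8] measures the similarity of two nodes by how soon random walks started from them meet. A natural way to handle a graph that does not fit into memory is to cut out small subgraphs and give each to an unmodified SimRank program. Lizorkin, Velikhov, Grinev and Turdakov [11, Sect. 7] proposed developing such a splitting, with overlapping subgraphs that leave the scores of their assigned node pairs unchanged.

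Exact preservation is easily seen to be impossible in general. However, the same paper shows that accuracy $\varepsilon$ needs only about $L=\log_C\varepsilon$ iterations, whatever the graph. The *depth* of the relevant neighbourhood is therefore independent of the graph, although the neighbourhood may still contain every node. This suggests the question studied here: *can the size of the subgraph also be made independent of the graph, and how large must it be?*

Sampling a few random walks and keeping their links does not answer the question. A walk that returns to a node of the subgraph faces the same sampled in-neighbours as before, and this biases the scores. We show that no choice of subgraph avoids this effect cheaply. Our contributions, for fixed $C$ and $\varepsilon\to0$, are the following:

- For any $k\ge2$ nodes of any directed graph, some subgraph of size at most $k\log k\cdot(1/\varepsilon)^{(1/4+o(1))L}$ preserves their pairwise scores within $\varepsilon$.

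- For $k\ge3L^{1/4}$, some graphs require size $k\,(1/\varepsilon)^{(1/4-o(1))L}$. For every $k\ge2$, the same holds with $1/10$ in place of $1/4$.

- In acyclic graphs, size $O(L^8\varepsilon^{-4}k\log k)$ suffices. In general graphs, allowing link weights reduces the upper bound to $k\log k\cdot(1/\varepsilon)^{O(\log L)}$.

The constant $1/4$ has a simple explanation. If a node keeps $D$ in-neighbours, the bias from returning walks can be made of order $D^{-2}$, and in general no smaller. A node at depth $t$ tolerates bias $\varepsilon/C^t$, so it needs about $C^{-(L-t)/2}$ in-neighbours. The product over all depths is about $C^{-L^2/4}=(1/\varepsilon)^{L/4}$.

Sect. 2 fixes notation, and Sect. 3 states the problem. Sects. 4 and 5 prove the upper and lower estimates. Related work and open questions are discussed in Sects. 6 and 7.

## 2. SIMRANK OVERVIEW

Graphs are finite and directed, without parallel links. The set of in-neighbours of $v$ is $I(v)$. We say that $v$ *steps to* $u$ if $u\in I(v)$.

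A *kernel* is a non-negative matrix $P$ with row sums at most 1. It defines a random walk, which dies with the probability missing from the current row. The kernel of a graph has $P(v,u)=1/|I(v)|$ for $u\in I(v)$ and zeros elsewhere. We write $P^i(a,U)=\sum_{u\in U}P^i(a,u)$.

Fix $C\in(0,1)$. The iterative scores start from the identity matrix $R_0$ and satisfy
$$R_{j+1}(a,a)=1,\qquad R_{j+1}(a,b)=C\,(PR_jP^{\mathsf T})(a,b)\quad(a\ne b).$$
Their limit is the SimRank score $s(a,b)$. We use three known properties.

1. Let $X,Y$ be independent walks from $a,b$, and let $\tau$ be the first time at which they are alive at the same node. Then $s(a,b)=\mathbb E[C^\tau]$ and $R_j(a,b)=\mathbb E[C^\tau;\ \tau\le j]$, where $C^\infty=0$ [8].
2. $0\le s(a,b)-R_j(a,b)\le C^{j+1}$ [11].
3. Each $R_j$ is positive semidefinite [3], hence a Gram matrix of unit vectors. Indeed, $R_{j+1}$ is $CPR_jP^{\mathsf T}$ plus a non-negative diagonal matrix.

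Throughout, $L=\log_C\varepsilon$, and asymptotic statements assume that $\varepsilon$ is sufficiently small. Implied constants depend on $C$ only.

## 3. FAITHFUL SUBGRAPHS

**Definition 1.** Let $T$ be a set of nodes of $G$, called *terminals*. A subgraph $H$ containing $T$ is *$\varepsilon$-faithful* for $T$ if
$$|s_H(a,b)-s_G(a,b)|\le\varepsilon\qquad\text{for all }a,b\in T.$$
Its *size* is its number of nodes plus its number of links. Let $N(k,\varepsilon)$ be the supremum, over all $G$ and all $T$ with $|T|\le k$, of the least size of such a subgraph.

The definition allows an error, and it allows links between retained nodes to be deleted. Both freedoms are necessary.

**Proposition 1.** *(a) There are arbitrarily large graphs with a pair of terminals for which no proper subgraph is $0$-faithful.*

*(b) For some $\varepsilon_0>0$, there are arbitrarily large graphs with a pair of terminals for which every induced $\varepsilon_0$-faithful subgraph contains more than half of the nodes.*

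*Proof.* In both examples, $b$ steps only to $b'$, which steps only to $z$, and $I(z)=\emptyset$. The terminal $a$ steps to all nodes of a further set $A$.

(a) Let $|A|=d\ge2$, and let $d-1$ nodes of $A$ step to $z$. There are no other links. Then $s(a,b)=C^2(d-1)/d$. Since $(d-1)/d$ is in lowest terms, a subgraph with this score must keep every link.

(b) For some $\kappa\in(0,1)$ there are arbitrarily large 3-regular graphs in which every set $S$ of at most half the nodes has at least $\kappa|S|$ edges leaving it [4]. Place one on $A$, with links in both directions, and let every node of $A$ also step to $z$. Then $s(a,b)=C^2/4$.

Suppose an induced subgraph keeps $S\subseteq A$. Its score is zero unless $S\ne\emptyset$ and $b',z$ are kept. In that case the score is $C^2$ times the average of $1/(1+\deg_S u)$ over $u\in S$. If $|S|\le|A|/2$, convexity makes this at least $C^2/(4-\kappa)$. So $\varepsilon_0=C^2\kappa/20$ works. ∎

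## 4. UPPER ESTIMATE

We thin the in-neighbourhoods one node at a time. The first three subsections estimate the effect of one such step, and the fourth assembles the steps.

Fix an integer $K\ge1$ and put $\eta=C^K$. For a single step, the data are:

- a kernel $P$ and a node $v$ whose row $p$ is uniform on $I(v)\ne\emptyset$;
- an integer $t\ge0$ such that no walk from $T$ can be at $v$ before time $t$;
- a set $U$ of nodes.

For $a\in T$, let
$$x_a=\sum_{i<K}P^i(a,v).$$
For a probability vector $q$ on $I(v)$, let $P_q$ be $P$ with row $v$ replaced by $q$. For distinct terminals $a,b$, we track
$$f_{ab}(q)=R_K(a,b)\ \text{ under }P_q,\qquad f_a(q)=\frac1K\sum_{i<K}P_q^i(a,U).$$
The second quantity will control the accumulation of errors.

We sometimes let $v$ use different rows $q_0,\dots,q_{K-1}$ at times $0,\dots,K-1$. Both quantities are then affine in each $q_i$ separately, because two walks that have not met cannot use row $v$ simultaneously.

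Paths that do not use row $v$ contribute a constant. The probability that a walk from $a$ visits $v$ before time $K$ is independent of that row and is at most $x_a$. A meeting after such a visit occurs later than time $t$. Consequently, even with time-dependent rows, $f_{ab}$ and $f_a$ stay in fixed intervals of respective lengths
$$\omega_{ab}=C^t(x_a+x_b),\qquad \omega_a=x_a.\tag{1}$$

### 4.1 Preserving Return Probabilities

Let $\phi_j(u)$ be the probability that a walk from $u$ is at $v$ for the first time at time $j$. It does not depend on row $v$.

**Definition 2.** A probability vector $q$ on $I(v)$ is *balanced* if $q\cdot\phi_j=p\cdot\phi_j$ for $0\le j<K$.

**Proposition 2.** *If $q$ is a random balanced vector with mean $p$, then*
$$\mathbb Ef_a(q)=f_a(p),\qquad|\mathbb Ef_{ab}(q)-f_{ab}(p)|\le3x_ax_b.$$

*Proof.* All balanced rows give the same first-return probabilities at $v$ up to time $K$. Hence they give the same values $P_q^i(y,v)$ for all $y$ and $i\le K$.

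Decompose a path of length $i$ at its last visit to $v$ before time $i$, if there is one. Such a visit at time $j$ contributes
$$P_q^j(a,v)\sum_u q(u)\,\Pr_u[X_{i-j-1}\in U,\ X_l\ne v\text{ for }l<i-j-1].$$
Only $q(u)$ varies in this expression. Thus $f_a$ is affine on balanced vectors, which proves the first claim.

For $f_{ab}$, split the event $\tau\le K$ according to which walks visit $v$ strictly before $\tau$. The case of neither walk contributes a constant. The case of both contributes between $0$ and $x_ax_b$, by independence.

Consider the case where only $X$ does, and let $\sigma$ be its first visit to $v$. For $0\le j<i\le K$, let $A_{ij}$ be the event that:

- $X_j=v$, and $X_l\ne v$ for $j<l<i$;
- $Y_l\ne v$ for $l<i$;
- the walks meet at time $i$, but at no time in $[0,\sigma]\cup[j,i)$.

Fix $Y_0,\dots,Y_i$, whose probability does not involve $q$. The conditions on $X$ before $\sigma$ do not involve $q$ either. Between $\sigma$ and $j$ the walk is unrestricted, so this part contributes the fixed factor $P_q^{j-\sigma}(v,v)$. After that, $X$ uses row $v$ exactly once. Therefore $\sum_{i,j}C^i\Pr[A_{ij}]$ is affine on balanced vectors.

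The events $A_{ij}\cap\{\tau=i\}$ give exactly the contribution under consideration. On the rest of $A_{ij}$ we have $\sigma<\tau<j$. For each $j$, the events $A_{ij}$ are disjoint. The surplus is thus at most
$$\sum_{j<K}\Pr[\sigma<\tau<j,\ X_j=v]=\sum_{j<K}\Pr[\sigma<\tau<j,\ Y_j=v]\le\Pr[\sigma<K]\,x_b\le x_ax_b.$$
The equality follows by exchanging the two walks after $\tau$.

The case of only $Y$ is symmetric. So on balanced vectors, $f_{ab}$ is an affine function plus a term in $[-2x_ax_b,\ x_ax_b]$. This gives the second claim. ∎

### 4.2 Rounding to a Set of Links

A subgraph can only realize the uniform vector $q_J$ on a subset $J\subseteq I(v)$. We reach such a vector by the cube method of balanced sampling [5]. The resulting bias turns out to be quadratic in $1/|J|$.

**Proposition 3.** *For every integer $1\le D<|I(v)|$, there is a random $D$-element set $J\subseteq I(v)$ such that, for all distinct $a,b\in T$,*
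$$|\mathbb Ef_a(q_J)-f_a(p)|\le\frac{K^4\omega_a}{D^2},\qquad|\mathbb Ef_{ab}(q_J)-f_{ab}(p)|\le\frac{K^4\omega_{ab}}{D^2}+3x_ax_b.$$

*Proof.* The balanced vectors with entries at most $1/D$ form a polytope containing $p$. Choose a random vertex $q$ of it with mean $p$. The polytope is a box cut by $K+1$ equations, so at most $K+1$ entries of $q$ differ from both $0$ and $1/D$.

The vector $Dq$ has entries in $[0,1]$ and sum $D$, so it is a convex combination of indicators of $D$-element sets. Choose $J$ accordingly. Then $\mathbb E[q_J\mid q]=q$, and entries equal to $0$ or $1/D$ do not change. Hence
$$q_J-q=\delta(\mu^+-\mu^-),\qquad 0\le\delta\le\frac{K+1}{2D}\le\frac KD,$$
for some probability vectors $\mu^\pm$ on $I(v)$.

Let $f$ be a tracked quantity and $\omega$ its length in (1). Put $\gamma(y)=f(q+y(q_J-q))$ for $y\in[0,1]$. In terms of time-dependent rows, $\gamma''$ is a sum of $K(K-1)$ mixed derivatives. Each is $\delta^2$ times an alternating sum of four values of $f$, obtained by using $\mu^+$ or $\mu^-$ at two times. So each is at most $2\delta^2\omega$ in absolute value, and
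$$|\gamma(1)-\gamma(0)-\gamma'(0)|\le K^2\delta^2\omega\le K^4\omega/D^2.$$
The term $\gamma'(0)$ is linear in $q_J-q$ and has conditional mean zero. Applying Proposition 2 to $q$ completes the proof. ∎

### 4.3 Frequently Visited Nodes

When $x_a$ and $x_b$ are large, Proposition 3 is too weak. Such nodes will be few, so they can keep many links. We choose these by Maurey's sampling argument [12]. Put $D^*=\lceil512K^5/\eta^2\rceil$.

**Proposition 4.** *If $|I(v)|>D^*$, there is a $D^*$-element set $J\subseteq I(v)$ such that, for all distinct $a,b\in T$,*
$$|f_a(q_J)-f_a(p)|\le\frac{x_a}{16K},\qquad|f_{ab}(q_J)-f_{ab}(p)|\le\frac{\eta\,(x_a+x_b)}{16K}.$$

*Proof.* For $j<K$, write $R_j(u,y)=\langle w_j(u),w_j(y)\rangle$ with unit vectors, using Property 3 for $P$. Put $\psi_j(u)=\frac1K\sum_{i<j}P^i(u,U)$. Concatenate all $w_j(u)$ and $\psi_j(u)$ into a vector of squared norm at most $2K$.

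The average of these vectors over a uniformly random $D^*$-element subset has expected squared distance at most $2K/D^*$ from their average over $I(v)$. So for some $J$ the distance is at most $\zeta=\eta/(16K^2)$. For this $J$, all $j<K$ and all nodes $y$,
$$|(q_J-p)\cdot R_j(\cdot,y)|\le\zeta,\qquad|(q_J-p)\cdot\psi_j|\le\zeta.$$

Switch the row used at time $i$ from $p$ to $q_J$, successively for $i=0,\dots,K-1$. The $i$-th switch changes $f_{ab}$ by
$$C^{i+1}\sum_{y\ne v}\Pr[\tau>i,\ \{X_i,Y_i\}=\{v,y\}]\sum_{y'}P(y,y')\;(q_J-p)\cdot R_{K-i-1}(\cdot,y'),$$
which is at most $\zeta(x_a+x_b)$ in absolute value. It changes $f_a$ by $\Pr[X_i=v]\,(q_J-p)\cdot\psi_{K-i-1}$, which is at most $\zeta x_a$ in absolute value. Sum over the $K$ switches. ∎

### 4.4 The Subgraph Construction Algorithm

For $k\ge2$ and $|T|\le k$, set
$$K=\lceil\log_C(\varepsilon/2)\rceil,\qquad\theta=\frac{\eta^2}{32K\ln(2k)},\qquad D_t=\left\lceil4K^3C^{-(K-t)/2}\right\rceil.$$

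**Algorithm 1** Construction of a faithful subgraph

1. Let $P$ be the kernel of $G$. Give every terminal depth 0.
2. While some unprocessed node has been given a depth less than $K$:
   - Take such a node $v$ of least depth $t$. Let $U$ consist of all other unprocessed nodes of $G$. Compute the values $x_a$ from the current $P$.
   - If $\max_a x_a>\theta$, call $v$ *heavy* and choose $J(v)$ deterministically by Proposition 4.
   - Otherwise call $v$ *light* and draw $J(v)$ by Proposition 3 with $D=D_t$.
   - Make row $v$ uniform on $J(v)$ and mark $v$ processed. Members of $J(v)$ without a depth are *discovered* from $v$ and receive depth $t+1$.
3. Return the graph $H$ formed by the terminals and all links from $J(v)$ to $v$.

If $v$ has no more in-neighbours than requested, we take $J(v)=I(v)$ and leave its row unchanged.

**Proposition 5.** *With probability at least $1/2$, Algorithm 1 returns an $\varepsilon$-faithful subgraph of size*
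$$O\Big(K^8\eta^{-4}\,k\log k\prod_{t<K}D_t\Big).\tag{2}$$
*Consequently, for all $k\ge2$,*
$$N(k,\varepsilon)\le k\log k\cdot(1/\varepsilon)^{L/4+O(\log L)}.$$

*Proof.* When a node $v$ of depth $t$ is taken, all nodes of smaller depth have been processed. At any time $i\le t$, a living walk from $T$ is therefore at a node of depth at most $i$. So it cannot reach $v$ before time $t$, as the single-step estimates require. For the same reason, $H$ and the final kernel have the same values of $R_K$ on $T\times T$.

*Total number of visits.* Let $W$ be the current set of unprocessed nodes, and put
$$M_a=\frac1K\Big(\sum_{\text{steps done}}x_a+\sum_{i<K}P^i(a,W)\Big),$$
where each $x_a$ has the value computed in its own step. Initially $M_a\le1$. A step changes $M_a$ by exactly the change in $f_a$.

For the analysis, interrupt the algorithm as soon as some $M_a$ exceeds 2. Just before the last executed step, $KM_a\le2K$, and $KM_a$ already includes that step's $x_a$. Thus, always,
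$$\sum_{\text{executed steps}}x_a\le2K.\tag{3}$$

*Drift.* By Propositions 3 and 4 and the choice of $D_t$, the conditional expected change in one step has absolute value at most
$$\frac{x_a}{16K}\ \text{ for }M_a,\qquad\frac{\eta(x_a+x_b)}{16K}+3\theta x_a\ \text{ for }R_K(a,b).$$
By (3), these bounds sum to at most $1/8$ and $\eta/4+6K\theta\le\eta/2$, respectively.

*Fluctuation.* For any one of these quantities, let $Z$ be the martingale obtained by summing its changes minus their conditional means. Heavy steps contribute nothing to $Z$. By (1), a light step contributes an increment in an interval whose length $\omega\le2\theta$ is known before the step. By (3), $\sum\omega^2\le8K\theta$ over the light steps.

Hoeffding's lemma [7] makes $\exp(\mu Z-\mu^2\sum\omega^2/8)$ a supermartingale for every real $\mu$. So at the final step,
$$\Pr[|Z|>\eta/2]\le2\exp\Big(-\frac{\eta^2}{16K\theta}\Big)=\frac1{2k^2}.$$
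There are at most $k^2$ quantities. With probability at least $1/2$, all of them have $|Z|\le\eta/2$.

In that event every $M_a$ ends at a value at most $1+1/8+1/2<2$, so there was no interruption. Moreover, every $R_K(a,b)$ has changed by at most $\eta$. Property 2 gives
$$|s_H(a,b)-s_G(a,b)|\le\eta+C^{K+1}\le\varepsilon.$$

*Size.* By (3), there are at most $2Kk/\theta$ heavy nodes. Together they keep at most
$$B=2KkD^*/\theta=O(K^7\eta^{-4}k\log k)$$
links. Call a node a *root* if it is a terminal or was discovered from a heavy node. There are at most $k+B$ roots.

Every light node is reached from a root by a chain of discoveries through light nodes of consecutive depths. The light nodes reached in this way from one root keep at most $K\prod_{t<K}D_t$ links. This proves (2). Finally,
$$\prod_{t<K}D_t\le(5K^3)^K\,C^{-K(K+1)/4},\qquad K=L+O(1).\qquad∎$$

**Corollary 1.** *Let $k\ge2$ and $|T|\le k$.*

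*(a) If $G$ has no directed cycle of length at most $K$, it has an $\varepsilon$-faithful subgraph of size $O(L^8\varepsilon^{-4}k\log k)$.*

*(b) If the subgraph may carry link weights, with steps chosen proportionally to weight, then size $k\log k\cdot(1/\varepsilon)^{O(\log L)}$ suffices for every $G$.*

*Proof.* At light nodes, use Proposition 2 in place of Proposition 3. In (a), every probability vector on $I(v)$ is balanced, so we keep one uniformly random in-neighbour. In (b), we use a random vertex, with mean $p$, of the polytope of all balanced vectors. It has at most $K+1$ non-zero entries. The preceding proof gives (2) with $D_t$ replaced by $1$ and by $K+1$, respectively. ∎

## 5. LOWER ESTIMATES

Both constructions force many return probabilities to be very close to, but different from, a simple fraction. This forces large degrees, because for integers $c'$ and $d',Q\ge1$,
$$\frac{c'}{d'}\ne\frac1Q\quad\Longrightarrow\quad\Big|\frac{c'}{d'}-\frac1Q\Big|\ge\frac1{Qd'}.\tag{4}$$

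**Definition 3.** Let $0<c<d$ and $g\ge2$. A *looped tree* with parameters $(m,g,c,d)$ is a rooted tree, with all leaves at depth $m$, in which each internal node steps to $d-c$ children. In addition, each internal node $v$ lies on $c$ directed cycles of length $g$, each consisting of $v$ and $g-1$ new nodes.

In a subgraph $H$, let $d_v$ be the number of steps remaining at an internal node $v$. Let $p_v$ be the number of its intact cycles divided by $d_v$, with $p_v=0$ if $d_v=0$. A walk that enters a broken cycle dies.

Write $h_e$ for the sum of all monomials of degree $e$ in its arguments. Suppose $H$ contains a root-to-leaf path with internal nodes $v_1,\dots,v_m$. The probability of following this path while going round exactly $e$ cycles is
$$h_e(p_{v_1},\dots,p_{v_m})\prod_{i}\frac1{d_{v_i}}.\tag{5}$$

### 5.1 A Single Pair

With only one score to match, errors of opposite signs could cancel. We prevent this by making the score nearly maximal among all subgraphs.

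**Proposition 6.** *For every $k\ge2$,*
$$N(k,\varepsilon)\ge k\,(1/\varepsilon)^{L/10-O(\sqrt L)}.$$

*Proof.* Taking disjoint copies reduces the claim to $k=2$. Put
$$m=\lfloor L/2-\sqrt L\rfloor,\qquad g=\lfloor L/10\rfloor,\qquad Q=m+1,\qquad\lambda=C^g.$$

*Construction.* Let $a$ be the root of a looped tree $(m,g,c,d)$, with $c,d$ chosen below. Every leaf steps to a node $z$, which lies on a new directed cycle of length $2g$. A new path of $m+1+g$ steps leads from $b$ to $z$.

A walk from $a$ that goes round $e$ cycles in the tree reaches $z$ at time $m+1+eg$. If $e$ is odd, it meets the walk from $b$ at that moment. If $e$ is even, the walks never meet.

Call a root-to-leaf path contained in $H$ a *route*. Give it the weight $w=\prod_v\big(d_v(1-p_v)\big)^{-1}$, the product being over its internal nodes. Since $d_v(1-p_v)$ is at least the number of children to which $v$ still steps, the weights sum to at most 1. By (5),
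$$s_H(a,b)\le C^{m+1}\sum_{\text{routes}}w\,\Phi(p_{v_1},\dots,p_{v_m}),\tag{6}$$
where
$$\Phi(y)=\prod_i(1-y_i)\sum_{e\text{ odd}}\lambda^eh_e(y)=\frac12\Big(\prod_i\frac{1-y_i}{1-\lambda y_i}-\prod_i\frac{1-y_i}{1+\lambda y_i}\Big).$$
For $H=G$, equality holds in (6) and the weights sum to 1.

*Maximizing $\Phi$.* Substitute $\lambda=\tanh\beta$ and $\lambda y_i=\tanh u_i$, with $0\le u_i<\beta$. Then
$$\Phi(y)=\sinh\Big(\sum_iu_i\Big)\prod_i\frac{\sinh(\beta-u_i)}{\sinh\beta}.$$
The $m+1$ arguments $\sum_iu_i,\ \beta-u_1,\dots,\beta-u_m$ have the fixed mean $m\beta/Q$. They are all equal when each $y_i$ equals
$$p^*=\frac{\tanh(\beta/Q)}{\tanh\beta}.$$
Let $\Phi^*$ be the value at that point.

The function $\ln\sinh$ is concave, with second derivative at most $-1/\sinh^2\beta$ on $(0,\beta]$. When we expand it about the mean, the linear terms cancel. Using $|u_i-\beta/Q|\ge\lambda|y_i-p^*|$ and $\lambda^2/\sinh^2\beta=1-\lambda^2\ge1/2$, we obtain
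$$\Phi(y)\le\Phi^*\exp\Big(-\frac14\sum_i(y_i-p^*)^2\Big).\tag{7}$$
This also holds at $y=0$, where $\Phi=0$.

The Taylor expansion of $\tanh$ gives
$$\xi:=p^*-\frac1Q=\frac{\beta^2}{3Q}\big(1-Q^{-2}+O(\beta^2)\big)=\Theta(\lambda^2/Q).$$
Evaluating the term $e=1$ at $y_i=1/Q$ gives $\Phi^*\ge\lambda(1-1/Q)^Q\ge\lambda/4$. Thus $S^*=C^{m+1}\Phi^*$ satisfies
$$S^*\xi^2=\Omega(C^{m+5g}/L^2)=\Omega(\varepsilon\,C^{-\sqrt L}/L^2),$$
which exceeds $128\varepsilon$ for small $\varepsilon$. Choose $c/d$ so close to $p^*$ that $s_G(a,b)\ge S^*-\varepsilon$.

*Counting routes.* Let $H$ be $\varepsilon$-faithful. Call a route *good* if $|p_v-p^*|<\xi/2$ at all its internal nodes, and let $\Gamma$ be the total weight of the good routes. By (7), every other route has $\Phi\le\Phi^*(1-\xi^2/32)$. So (6) yields
$$S^*-2\varepsilon\le S^*\big(1-(1-\Gamma)\xi^2/32\big),$$
and hence $\Gamma\ge1/2$.

On a good route, $0<p_v-1/Q<3\xi/2$. By (4), $d_v\ge2/(3Q\xi)=\Omega(\lambda^{-2})$. Also $p_v\le1/2$. Each good route therefore has weight at most $(O(\lambda^2))^m$, so $H$ contains at least $C^{-2gm+O(L)}$ leaves. It remains to note that $2gm=L^2/10-O(L^{3/2})$. ∎

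### 5.2 The Precise Constant

To match Proposition 5, each depth must be tested at its own precision. A subgraph must also be prevented from passing different tests in different branches. We achieve this by nesting looped trees, so that a walk can leave a deep tree only by returning through the preceding stages.

**Proposition 7.** *For every $k\ge3L^{1/4}$,*
$$N(k,\varepsilon)\ge k\,(1/\varepsilon)^{L/4-O(L^{3/4})}.$$

*Proof.* For an integer $r$ and $1\le i\le r$, define
$$\ell_i=1+4r^2(r+1-i),\qquad m_i=\ell_i-2,\qquad g_i=r(2r-i),\qquad t_i=1+\ell_1+\dots+\ell_i.$$
Take the largest $r$ with $t_r+6r^2\le L$. Since $t_r=2r^4+2r^3+r+1$, we have $r=\Theta(L^{1/4})$, $t_r=L-O(L^{3/4})$ and $3r+1\le3L^{1/4}$. It suffices to give an example with $3r+1$ terminals. Disjoint copies then give the factor $k$, up to a loss absorbed in the exponent.

Put $Q=\lceil L\rceil$ and $\Delta_i=C^{-(L-t_i-5r^2)/2}$. Then $\Delta_i\ge C^{-r^2/2}\ge4Q$. Choose integers $c_i\ge1$ such that $d_i=Qc_i+1$ lies in $[\Delta_i/2,\Delta_i]$, and write
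$$\bar p_i=\frac{c_i}{d_i}=\frac1Q-\frac1{Qd_i}.$$

*Construction.* The node $a$ is the *junction* of stage 0. It steps to a node $z$ with $I(z)=\emptyset$. For $i=1,\dots,r$, every junction $u$ of stage $i-1$ also steps to the root of its own looped tree $(m_i,g_i,c_i,d_i)$. The leaves of that tree are junctions of stage $i$, and each steps back to $u$. A passage from $u$ through this tree and back is an *excursion* of stage $i$. It takes $\ell_i$ steps, apart from looped-tree cycles and nested excursions.

Add a path in which $b_j$ steps to $b_{j-1}$ for $1\le j\le t_r+2g_r$, with $b_0=z$. The terminals are $a$ and the nodes $b_{t_i+eg_i}$ for $1\le i\le r$ and $e\in\{0,1,2\}$. As long as this path is intact,
$$s(a,b_{t_i+eg_i})=C^{t_i+eg_i}F_{i,e},\qquad\text{where }F_{i,e}=\Pr[X_{t_i+eg_i}=z]\tag{8}$$
and $X$ is the walk from $a$.

*What the terminals measure.* Consider a walk that reaches $z$ at time $t_i+eg_i$. All $\ell_j$ are $1$ modulo $r$, and all $g_j$ are $0$ modulo $r$. So its number of excursions is positive and congruent to $i$ modulo $r$, hence at least $i$.

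List their stages as $j_1\le j_2\le\cdots$. No stage can be skipped, so $j_\alpha\le\alpha$. An extra excursion, or a strict inequality $j_\alpha<\alpha$, would make the length at least $t_i+4r^2>t_i+2g_i$. The walk therefore makes exactly one excursion of each stage $1,\dots,i$.

The remaining $eg_i$ steps are spent on looped-tree cycles. Since $g_i<g_j<2g_i$ for $j<i$ and $e\le2$, these must be exactly $e$ cycles of stage $i$.

A *route* of stage $i$ is the simple path from $a$ to a junction of stage $i$. Its weight $w$ in $H$ is the probability that the walk follows it and then goes straight back through the junctions to $z$. We consider only routes of positive weight. We have shown that
$$F_{i,e}=\sum_{\text{routes of stage }i}w\,h_e(y),\tag{9}$$
where $y$ lists the values $p_v$ at the $m_i$ internal nodes of the route's last tree.

Extending a route by one stage multiplies its weight by the probability of one direct excursion from its last junction. These probabilities sum to at most 1. Hence *the extensions of a route to any fixed later stage have total weight at most the weight of that route.*

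*Consequences of faithfulness.* In $G$ we have
$$F_{r,0}\ge4^{-r}(1-1/Q)^Q\ge4^{-r-1},\qquad F_{r,2}\ge\bar p_r^{\,2}F_{r,0}\ge4^{-r-2}Q^{-2}.$$
The score of $a$ with the farthest terminal is thus at least $\varepsilon\,C^{-4r^2}4^{-r-2}Q^{-2}>\varepsilon$. So an $\varepsilon$-faithful subgraph $H$ keeps the whole path of nodes $b_j$. By (8), each $F_{i,e}$ differs between $H$ and $G$ by at most
$$\varepsilon_i=C^{L-t_i-4r^2}.$$

For $y\in\mathbb R^m$ and any number $p$,
$$\frac12\Big(\sum_j(y_j-p)\Big)^2+\frac12\sum_j(y_j-p)^2=h_2(y)-(m+1)p\,h_1(y)+\binom{m+1}2p^2.\tag{10}$$
Apply this with $m=m_i$ and $p=\bar p_i$, and sum over the routes of stage $i$ with their weights. By (9), the right side becomes a combination of $F_{i,2},F_{i,1},F_{i,0}$ with coefficients of absolute value at most 1. In $G$ the sum is zero. In $H$ it is therefore at most $3\varepsilon_i$.

Call a route of stage $i$ *bad* if it passes through an internal node $v$ of its last tree with $d_v\le d_i/2$. By (4), such a node has either $p_v=1/Q$ or $|p_v-1/Q|\ge2/(Qd_i)$. In both cases $|p_v-\bar p_i|\ge1/(Qd_i)$. By (10), the bad routes of stage $i$ have total weight at most
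$$6Q^2d_i^2\varepsilon_i\le6Q^2C^{r^2}.$$

*Counting routes.* The same bound holds for their extensions to stage $r$. So the routes of stage $r$ that are bad at no stage have total weight at least
$$4^{-r-1}-C^{2r^2}-6rQ^2C^{r^2}\ge4^{-r-2}.$$
Each has weight at most $\prod_i(4/\Delta_i)^{m_i}$, and they end at distinct junctions. Hence $H$ has at least $C^{-\Sigma+O(L)}$ nodes, where
$$\Sigma=\frac12\sum_im_i(L-t_i-5r^2)\ \ge\ \frac12\sum_i(\ell_i-2)(t_r-t_i)\ \ge\ \frac14\Big((t_r-1)^2-\sum_i\ell_i^2\Big)-rL.$$
Since $\sum_i\ell_i^2=O(r^7)$, this is $L^2/4-O(L^{7/4})$. ∎

We can now return to graph splitting. An *$\varepsilon$-splitting* of $G$ is a family of subgraphs such that every pair of nodes has an $\varepsilon$-faithful member of the family assigned to it.

**Corollary 2.** *For $2\le k\le n$, every graph on $n$ nodes has an $\varepsilon$-splitting into $O(n^2/k^2)$ subgraphs, each of size at most $k\log k\cdot(1/\varepsilon)^{(1/4+o(1))L}$. In some graphs, every $\varepsilon$-splitting has a member of size at least $(1/\varepsilon)^{(1/10-o(1))L}$, however many members it has.*

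*Proof.* Divide the nodes into $O(n/k)$ blocks of at most $k/2$ nodes, and apply Proposition 5 to each union of two blocks. The second claim is Proposition 6 for one pair. ∎

## 6. RELATED WORK

Lizorkin et al. [11] supply both the accuracy estimate used here and the proposal of exact splitting. Jeh and Widom [8] earlier suggested discarding distant node pairs, without an error guarantee. We know of no previous upper or lower estimate for $N(k,\varepsilon)$.

The closest SimRank construction is the one-way graph of Shao et al. [13], in which each node keeps one random in-neighbour. It follows the Monte Carlo approach of Fogaras and Rácz [6]. Liu et al. [10] point out that its analysis assumes that the sampled walks contain no cycles. Corollary 1(a) uses the one-way rule at light nodes. Propositions 6 and 7 show that cycles obstruct every method that outputs a single unweighted subgraph, regardless of how its links are chosen.

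The sparse sampling algorithm of Kearns, Mansour and Ng [9] approximates discounted values using a tree of quasi-polynomial size, independent of the number of states. Our upper bound has a similar form. Their tree uses a fresh copy of a state at each occurrence, so it is not a subgraph and has no return bias.

Other representations of SimRank can be much smaller. SLING [14] stores $O(1/\varepsilon)$ numbers per node, which a dedicated query procedure combines. Our lower bounds thus measure the cost of representing scores by a subgraph, and say nothing against such indexes. Giving more samples to frequently visited nodes, as Algorithm 1 does, is an idea also used in ExactSim [15].

Directed sparsifiers, such as Anand's recent construction with $O(n\log n/\varepsilon^2)$ links [1], retain all nodes and reweight the links. Lower bounds for local PageRank computation [2] concern how much of a graph an algorithm must inspect. Our lower bounds allow full knowledge of the graph and unlimited computation.

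The rounding in Subsect. 4.2 is due to Deville and Tillé [5], and the averaging in Subsect. 4.3 to Maurey [12]. The additional ingredient is Proposition 2. It shows that $K$ return probabilities are the only statistics that need balancing, for any number of terminals.

## 7. FUTURE WORK

For a fixed number of terminals, including a single pair, the constant in the exponent is only located between $1/10$ and $1/4$. We also do not know whether weighted subgraphs can always have polynomial size, and the exponent 4 for acyclic graphs has not been optimized.

Algorithm 1 serves as an existence proof. It consults the whole graph and uses iterative scores at heavy nodes, so we claim no speedup for it. Finding faithful subgraphs by local exploration, and measuring their size on real data, are natural next steps.

## 8. CONCLUSION

For a fixed decay factor, the SimRank scores among any $k$ nodes can be reproduced within $\varepsilon$ on a subgraph whose size does not depend on the original graph. For every fixed $k\ge2$, the worst-case size is $\exp(\Theta(\log^2(1/\varepsilon)))$. When $k\ge3L^{1/4}$, it equals
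$$k\,\exp\Big(\big(\tfrac14+o(1)\big)\frac{\ln^2(1/\varepsilon)}{\ln(1/C)}\Big)$$
up to a factor $\log k$. Approximate splitting into pieces of bounded size is therefore always possible, but graphs with cycles can force those pieces to be superpolynomial in $1/\varepsilon$.
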